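\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathrm{e}}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\title{Minimisation of a convex quadratic under two quadratic constraints: many minima and flat minima}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When a strictly convex quadratic in $n$ variables is minimised under one quadratic constraint, there are at most two isolated solutions, and near each the loss grows at least as the fourth power of distance. We show that both dimension-free bounds are lost on adding a second constraint, even an ellipsoidal one. For $n\equiv3\pmod 4$, $n\geq7$, we construct one problem with exactly $(n+1)^2/4$ global minimisers, and another whose unique global minimiser is flat to order at least $n(n+1)/2$. The solution of the latter is not H\"older stable, as a function of the target, with any exponent above $2/(n^2+n-2)$. The constraints may be equalities or inequalities, and have independent gradients and positive multipliers at every solution. The same data give examples for the two-trust-region problem. For a strictly convex quadratic under any two quadratic constraints, we bound the number of isolated global minimisers by $8n^2+1$ and their order of flatness by $2n(n-1)+1$. The order $n^2$ is therefore exact in both respects.
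\end{abstract}

\section{Introduction}

\subsection{Background}

Albers, Critchley and Gower \cite{ACG} give a complete analysis of the minimisation of a convex quadratic under one general quadratic constraint. For a strictly convex loss, the geometry they find is the same in every dimension: in suitable coordinates, the solution set is a point, a pair of points or a sphere. They observe that further affine constraints change nothing. They also exhibit instabilities of the solution set, and suggest that numerical procedures, trust region methods in particular, might respond by keeping several candidate solutions in play.

This paper asks how far that picture extends. The natural next case adds an ellipsoidal trust region to their problem. We find that the number of isolated global solutions, and the flatness of a unique global solution, can then both be of order $n^2$, and no more.

For one constraint, flatness is well understood. Jiang and Li \cite{JL} prove an error bound with exponent $1/4$ for the trust region subproblem, and Wang and Hu \cite{WH} obtain H\"older stability with exponent $1/3$ for ball-constrained least squares. Arbitrary quadrics are treated in the recent preprint \cite{Sharp}. Error bounds for quadratic systems go back to, among others, Luo and Sturm \cite{LS}. The standard examples of high flatness use chains such as $x_{j+1}=x_j^2$ (see \cite{Kollar}), and so spend one constraint on each doubling of the order. They give no dependence on $n$ when the number of constraints is fixed.

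With two constraints, the best known problem is that of Celis, Dennis and Tapia \cite{CDT}, a principal case of which is the two-trust-region problem: minimise a quadratic over the intersection of two solid ellipsoids. Yuan \cite{Yuan} showed that the Hessian of its Lagrangian may have a negative eigenvalue at a global solution. Nevertheless, it can be solved to prescribed tolerance in polynomial time \cite{Bienstock}.

The closest earlier work belongs to real algebraic geometry. Degtyarev, Itenberg and Kharlamov \cite{DIK} prove that the largest number of connected components of a nonsingular complete intersection of three real quadrics in projective $n$-space lies between $n^2/4+O(n)$ and $3n^2/8+O(n)$. Orevkov \cite{Orevkov} studies the related plane curves, including curves with a singularity of high order. From \cite{DIK} we take two ideas: controlling three quadrics through their determinant, and Hilbert's device of a curve oscillating about a conic. A count of components of a nonsingular level set does not, however, provide tied global minima or a degenerate one. For these we give a direct construction, with a certificate of global optimality. The certificate is an elementary case of the eigenvector obstructions in the theory of Agrachev and Lerario \cite{AL}.

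The construction uses one substantial external result, the Helton--Vinnikov theorem \cite{HV,LPR}. The upper bounds use the critical point count of Nie and Ranestad \cite{NR}. Each is stated where it is needed.

\subsection{Notation and conventions}

A prime denotes transposition, a dot differentiation with respect to an angle $\theta$, and $\adj$ the adjugate. Angles are counted modulo $2\pi$. A \emph{quadratic} is a polynomial of degree at most two, real unless stated otherwise. We write $f\asymp g$ when $f/g$ lies between two positive constants. Constants in local estimates may depend on the problem, and so on $n$.

A \emph{net} of order $d$ is a linear map $\xi=(\xi_0,\xi_1,\xi_2)\mapsto M(\xi)$ from $R^3$ to the real symmetric $d\times d$ matrices. A \emph{form} is a real homogeneous polynomial in $\xi$. We put $e_0:=(1,0,0)$, and abbreviate the values of a net $M$ and a form $F$ at $(\sigma,\cos\theta,\sin\theta)$ to $M(\sigma,\theta)$ and $F(\sigma,\theta)$.

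\subsection{The general problem $\mathbb{P}_s$}

\begin{definition}
Let $1\leq s\leq n$. An instance of $\mathbb{P}_s$ asks for the minimum $\widehat L$ of
\[
L(x):=(x-t)'A(x-t),\qquad A\text{ positive definite},
\]
over a nonempty set $X\subseteq R^n$ defined by $s$ constraints, each of the form $Q_i(x)=0$ or $Q_i(x)\leq0$ with $Q_i$ a quadratic. We call $t$ the \emph{target}. A \emph{solution} is a global minimiser. The \emph{growth order} of an isolated solution $\widehat x$ is the infimum of those $p>0$ for which, for some $c>0$,
\begin{equation}\label{growth}
L(x)-\widehat L\geq c\,\|x-\widehat x\|^p\quad\text{for all }x\in X\text{ near }\widehat x.
\end{equation}
The same terms are used for objectives that are not convex.
\end{definition}

\begin{remark}\label{one}
For comparison, we recall why $\mathbb{P}_1$ has at most two isolated solutions, each of growth order at most four. Take $A=I$, and let $B$ be the matrix of the quadratic part of $Q_1$. Both facts are clear if $X$ is an affine subspace. Otherwise \cite{More}, at a solution $\widehat x$ there is a multiplier $\lambda$ for which $W:=I-\lambda B$ is positive semi-definite, $\lambda Q_1\geq0$ on $X$, and
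\[
L(x)-\widehat L=(x-\widehat x)'W(x-\widehat x)+\lambda Q_1(x).
\]
The solution set is thus the sphere, possibly of radius zero, cut out by $L=\widehat L$ in $\widehat x+\ker W$. A feasible point with small excess loss $\epsilon$ is within $O(\epsilon^{1/2})$ of this affine subspace. Its projection there has $L-\widehat L=O(\epsilon^{1/2})$, and so is within $O(\epsilon^{1/4})$ of the sphere.
\end{remark}

\subsection{Overview of paper}

Section \ref{twisted} introduces \emph{twisted} nets. Section \ref{reduction} shows how the direct sum of a twisted net and a definite one yields an instance of $\mathbb{P}_2$, whose solutions are governed by the contacts between two plane curves. Section \ref{symmetric} gives an explicit twisted net of each even order $2m\geq4$.

Section \ref{examples} perturbs this net in two ways, leading to the main result, Theorem \ref{main}. For $m\geq2$ and $n\geq4m-1$, there is an instance of $\mathbb{P}_2$ with exactly $4m^2$ solutions, and another with a unique solution of growth order at least $2m(4m-1)$.

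Section \ref{upper} proves upper bounds for every $\mathbb{P}_s$ (Theorem \ref{bounds}). For $s=2$, they match the examples up to constant factors. For each fixed even $s$, the largest number of isolated solutions is found to be of order $n^s$ (Corollary \ref{even}). Section \ref{instability} draws the consequences for stability, and Section \ref{discussion} records what remains open.

\section{Twisted nets}\label{twisted}

\begin{definition}
A form $F$ is \emph{hyperbolic} if $F(e_0)>0$ and, for every $\theta$, all roots of $\sigma\mapsto F(\sigma,\theta)$ are real. The largest root, a continuous periodic function of $\theta$, is denoted by $\sigma_F(\theta)$.
\end{definition}

\begin{theorem}[Helton and Vinnikov \cite{HV}; in this form, \cite{LPR}]\label{hv}
If $F$ is hyperbolic of degree $d$, there is a net $N$ of order $d$ with $N(e_0)=I$ and $F=F(e_0)\det N$.
\end{theorem}

\noindent The least eigenvalue of $N(\sigma,\theta)$ is then $\sigma-\sigma_F(\theta)$. Hence the convex cone $\mathcal{K}_F$ on which $N$ is positive semi-definite contains $(\sigma,\cos\theta,\sin\theta)$ if and only if $\sigma\geq\sigma_F(\theta)$.

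We also need determinantal representations of a different kind.

\begin{definition}
Let $M$ be a net whose determinant $F$ is hyperbolic with $\sigma_F>0$, and put $\xi_\theta:=(\sigma_F(\theta),\cos\theta,\sin\theta)$. We call $M$ \emph{twisted} if:
\begin{enumerate}
\item[(T1)] each $M(\xi_\theta)$ has exactly one negative eigenvalue, and a one-dimensional null space, spanned by a unit vector $k_\theta$;
\item[(T2)] a continuously chosen unit eigenvector for the negative eigenvalue changes sign when $\theta$ increases by $2\pi$;
\item[(T3)] for each $\theta$, the linear map $\xi\mapsto M(\xi)k_\theta$ has rank two.
\end{enumerate}
For such a net, we put $b(\theta):=-k_\theta'M(e_0)k_\theta$.
\end{definition}

\noindent Geometrically, the negative eigendirections form a M\"obius band over the loop $\theta\mapsto\xi_\theta$.

\begin{lemma}\label{jacobi}
For a twisted net, $b(\theta)$ is the product of $\partial_\sigma F(\sigma_F(\theta),\theta)$ and a positive continuous function. In particular $b\geq0$, and $b(\theta)>0$ if and only if $\sigma_F(\theta)$ is a simple root.
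\end{lemma}

\begin{proof}
By (T1), $\adj M(\xi_\theta)$ is a negative multiple of $k_\theta k_\theta'$. Apply Jacobi's formula $\partial_\sigma F=\operatorname{tr}\{(\adj M)M(e_0)\}$, noting that $F(\sigma,\theta)>0$ for $\sigma>\sigma_F(\theta)$.
\end{proof}

\section{From nets to least-squares problems}\label{reduction}

\begin{definition}
Let $M$ be a twisted net with determinant $F$. A \emph{companion} of $M$ is a hyperbolic form $G$ with $\sigma_G>0$ such that the \emph{gap} $\gamma:=\sigma_F-\sigma_G$ is nonnegative and $b\gamma$ is not identically zero.
\end{definition}

Throughout this section, $G$ is a companion of $M$, the net $N$ represents $G$ as in Theorem \ref{hv}, and
\[
H:=\diag(M,N)
\]
has order $n+1$. Note that $N(\xi_\theta)$ is positive semi-definite, with least eigenvalue $\gamma(\theta)$. We call $w\neq0$ a \emph{base vector} if $w'H(\xi)w=0$ for all $\xi$.

The first lemma is our certificate of optimality. It replaces the single multiplier of Remark \ref{one} by a loop of multipliers.

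\begin{lemma}\label{certificate}
\begin{enumerate}
\item[(i)] For each $w\in R^{n+1}$, there is a $\theta$ such that either $w'H(\xi_\theta)w>0$ or $H(\xi_\theta)w=0$.
\item[(ii)] Each base vector $w$ is, for some $\theta$, a multiple of a vector $(k_\theta,y)$ with
\[
N(\xi_\theta)y=0\quad\text{and}\quad\|y\|^2=b(\theta).
\]
For any such $\theta$, $H(\xi)w=0$ if and only if $\xi$ is a multiple of $\xi_\theta$. In particular, $w$ determines $\theta$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Partition $w=(z,y)$ conformably with $H$. By (T2) and the intermediate value theorem, $z$ is orthogonal to the negative eigenvector of $M(\xi_\theta)$ for some $\theta$. Then $w$ lies in the span of the eigenvectors of $H(\xi_\theta)$ with nonnegative eigenvalues.

(ii) By (i), $H(\xi_\theta)w=0$ for some $\theta$, so that $z=ak_\theta$ for a scalar $a$, and $N(\xi_\theta)y=0$. Also,
\[
0=w'H(e_0)w=-a^2b(\theta)+\|y\|^2 .
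\]
Hence $a\neq0$, and we may scale to $a=1$. The last assertions follow from (T3), since distinct angles give non-proportional vectors $\xi_\theta$.
\end{proof}

The second lemma supplies base vectors, and vectors that are nearly so.

\begin{lemma}\label{valley}
Suppose that $\sigma_F(\theta)$ and $\sigma_G(\theta)$ are simple roots. Let $l_\theta$ be a unit eigenvector of $N(\xi_\theta)$ for the eigenvalue $\gamma(\theta)$, and let $w=(k_\theta,\pm\sqrt{b(\theta)}\,l_\theta)$. Then $\|H(\xi_\theta)w\|=\sqrt b\,\gamma$ and, for all $\xi$,
\begin{equation}\label{residual}
w'H(\xi)w=b\gamma\,(\xi_1\cos\theta+\xi_2\sin\theta)+b\dot\gamma\,(\xi_2\cos\theta-\xi_1\sin\theta).
\end{equation}
\end{lemma}

\begin{proof}
The first claim is immediate. Both sides of (\ref{residual}) are linear in $\xi$, so it suffices to compare them on the basis $e_0,\xi_\theta,\dot\xi_\theta$. The right side takes the values $0$, $b\gamma$ and $b\dot\gamma$ there, and the left side clearly agrees on the first two. For the third, choose the eigenvectors to be locally analytic. Differentiating $M(\xi_\theta)k_\theta=0$ and $N(\xi_\theta)l_\theta=\gamma l_\theta$ gives $k_\theta'M(\dot\xi_\theta)k_\theta=0$ and $l_\theta'N(\dot\xi_\theta)l_\theta=\dot\gamma$.
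\end{proof}

We now choose coordinates in which two members of the net are strictly convex.

\begin{proposition}\label{coordinates}
There are a basis $\beta_0,\beta_1,\beta_2$ of $R^3$, and an affine bijection $x\mapsto w(x)$ from $R^n$ onto a hyperplane of $R^{n+1}$ missing the origin, such that, with $Q_i(x):=w(x)'H(\beta_i)w(x)$:
\begin{enumerate}
\item[(i)] $\xi_\theta=\sum_i\alpha_i(\theta)\beta_i$, with each $\alpha_i$ continuous and positive;
\item[(ii)] $Q_0(x)=\|x\|^2-1$, and $Q_1$ is strictly convex;
\item[(iii)] all three $Q_i$ vanish on $Z:=\{x:Q_i(x)\leq0,\ i=0,1,2\}$, and $x\mapsto w(x)$ puts $Z$ in bijection with the lines spanned by base vectors;
\item[(iv)] at each point of $Z$, the three gradients $\nabla Q_i$ satisfy, up to scale, exactly one linear relation, and its coefficients are all positive.
\end{enumerate}
\end{proposition}

\begin{proof}
Fix $\theta_*$ with $b(\theta_*)\gamma(\theta_*)>0$, and put $\beta:=(\sigma,\cos\theta_*,\sin\theta_*)$ with $\sigma>0$ slightly less than $\sigma_F(\theta_*)$. Then $N(\beta)$ is positive definite. The zero eigenvalue of $M(\xi_{\theta_*})$ has derivative $-b(\theta_*)<0$ with respect to $\sigma$, and so has become positive at $\beta$. Thus $H(\beta)$ has $n$ positive eigenvalues and one negative eigenvalue.

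The convex hull of the loop $\{\xi_\theta\}$ is compact and lies in $\mathcal{K}_F\cap\{\xi_0>0\}$. Since $\beta\notin\mathcal{K}_F$, it misses the line spanned by $\beta$. Some plane containing that line therefore has the loop strictly on one side. Hence there is a basis $\beta,\beta_*,\beta_{**}$ in which
\[
\xi_\theta=a(\theta)\beta+a_*(\theta)\beta_*+a_{**}(\theta)\beta_{**},\qquad\min_\theta a_{**}(\theta)>0.
\]
Put $\beta_0:=\beta+\delta\beta_*$, $\beta_1:=\beta-\delta\beta_*$ and $\beta_2:=\beta_{**}-C\beta$. Choose $\delta>0$ so small that $H(\beta_0)$ has the same inertia as $H(\beta)$, and $H(\beta_1)$ is positive definite on the span $S$ of the positive eigenspaces of $H(\beta_0)$. The coordinates of $\xi_\theta$ in the new basis are $\frac12(a+Ca_{**}\pm a_*/\delta)$ and $a_{**}$, so that (i) holds for large $C$.

Let the columns of $E$ be a basis of $S$ with $E'H(\beta_0)E=I$. Let $w_-$ be an eigenvector of $H(\beta_0)$ with $w_-'H(\beta_0)w_-=-1$. Then $w(x):=w_-+Ex$ gives (ii).

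For $x\in Z$, Lemma \ref{certificate}(i) provides a $\theta$ with $\sum_i\alpha_i(\theta)Q_i(x)\geq0$. So every $Q_i(x)$ vanishes, and $w(x)$ is a base vector. Conversely, $S$ contains no base vector, so each is proportional to $w(x)$ for exactly one $x$, which lies in $Z$. This proves (iii).

Finally, let $x\in Z$ and $\xi=\sum_ic_i\beta_i$. The relation $\sum_ic_i\nabla Q_i(x)=0$ says that $H(\xi)w(x)$ is orthogonal to $S$. This vector is always orthogonal to $w(x)$, so the relation is equivalent to $H(\xi)w(x)=0$. Now (iv) follows from (i) and Lemma \ref{certificate}(ii).
\end{proof}

\begin{corollary}\label{roles}
Suppose $Z\neq\emptyset$. Take any one of the $Q_i$ as objective, and impose each of the other two as $Q_j=0$ or as $Q_j\leq0$. Then the minimum is zero and the solution set is $Z$. At every solution, both constraints are active, with independent gradients and positive multipliers.
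\end{corollary}

\section{A rotationally symmetric twisted net}\label{symmetric}

Fix $m\geq2$, put $d:=2m$, and identify $R^d$ with $\mathbb{C}^m$. The symmetry used below is familiar from the determinants associated with weighted shift matrices \cite{CN}.

Let $U_j$ be the Chebyshev polynomials of the second kind, and let
\[
\psi(\sigma):=\sigma+\frac{U_{m-2}(\sigma)}{2U_{m-1}(\sigma)}.
\]
This odd function has simple poles at $\cos(j\pi/m)$, $1\leq j<m$. Its residues are positive, because the zeros of $U_{m-2}$ and $U_{m-1}$ interlace. On $(\cos(\pi/m),\infty)$, therefore, $\psi$ is positive, has positive second derivative, and tends to infinity at both ends. Let its minimum on this interval be $\mu>0$, attained at $\rho>0$.

\begin{definition}
Writing $\zeta:=\xi_1+\ii\xi_2$, define the net $M^\circ$ of order $d$ by
\[
z'M^\circ(\xi)z:=\xi_0\Big(-|z_1|^2+\sum_{j=2}^m|z_j|^2\Big)+\re\Big\{\bar\zeta\Big(\mu z_1^2+\sum_{j=1}^{m-1}z_{j+1}\bar z_j\Big)\Big\},
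\]
and put $F^\circ:=\det M^\circ$. Let $R_\theta$ be the orthogonal map $z_j\mapsto\ee^{\ii(j-1/2)\theta}z_j$. Let $u$ be the real vector with entries $u_j:=(-1)^jU_{m-j}(\rho)$, none of which is zero.
\end{definition}

\begin{lemma}\label{base}
The polynomial $F^\circ(\cdot,\theta)$ is monic and independent of $\theta$. It has double roots at $\pm\rho$, and $d-4$ simple roots in $(-\rho,\rho)$. The net $M^\circ$ is twisted, with $k_\theta$ proportional to $R_\theta u$ and $b\equiv0$.
\end{lemma}

\begin{proof}
By substitution, $M^\circ(\sigma,\theta)=R_\theta M^\circ(\sigma,0)R_\theta'$. Separating the real and imaginary parts of $z$ gives $M^\circ(\sigma,0)=\diag(T_+,T_-)$, where $T_\pm$ is tridiagonal, with diagonal $(\pm\mu-\sigma,\sigma,\ldots,\sigma)$ and off-diagonal entries $\frac12$. The trailing block of order $m-1$ has determinant $2^{1-m}U_{m-1}(\sigma)$, and is positive definite for $\sigma>\cos(\pi/m)$. Its Schur complement in $T_\pm$ is $\pm\mu-\psi(\sigma)$.

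The equation $\psi=\mu$ has the double root $\rho$, and a root in each of the $m-2$ intervals between consecutive poles. These account for all $m$ roots of $\det T_+$. Their negatives solve $\psi=-\mu$, so are different from them, and are the roots of $\det T_-$. Since $\det M^\circ(e_0)=1$, the claims about $F^\circ$ follow.

At $\sigma=\rho$, the two Schur complements are $0$ and $-2\mu$. Hence $T_+$ is positive semi-definite of nullity one, while $T_-$ is nonsingular with one negative eigenvalue. This is (T1), and (T2) holds because $R_{2\pi}=-I$. The Chebyshev recurrence, with $\psi(\rho)=\mu$ for the first row, gives $T_+u=0$.

By symmetry, it suffices to check (T3) at $\theta=0$. The vector $M^\circ(e_0)u$ is real and nonzero. Differentiating $M^\circ(\rho,\theta)R_\theta u=0$ shows that, for $\xi=(0,0,1)$,
\[
M^\circ(\xi)u=-M^\circ(\rho,0)\dot R_0u.
\]
This is purely imaginary and nonzero, since $\dot R_0u$ is so and $T_-$ is nonsingular. The rank is thus at least two, and it is at most two because $\xi_\theta$ lies in the kernel. Finally, $b\equiv0$ by Lemma \ref{jacobi}.
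\end{proof}

\begin{example}
For $m=2$, we have $\psi(\sigma)=\sigma+1/(4\sigma)$, $\rho=\frac12$, $\mu=1$, $u=(-1,1)'$ and $F^\circ(\sigma,\theta)=(\sigma^2-\frac14)^2$. Projectively, the null vectors $R_\theta u$ trace a twisted cubic.
\end{example}

A single sign condition keeps the double roots real under perturbation.

\begin{lemma}\label{stable}
Let $F$ be a form of degree $d$, sufficiently close to $F^\circ$, with $F(\rho,\theta)\leq0$ for all $\theta$.
\begin{enumerate}
\item[(i)] $F$ is hyperbolic. For each $\theta$, exactly two roots, the largest two, lie near $\rho$. One is at least $\rho$ and the other at most $\rho$, both strictly so if $F(\rho,\theta)<0$. If these two roots are distinct for every $\theta$, all roots are simple.
\item[(ii)] If $F=\det M$ with $M$ sufficiently close to $M^\circ$, then $M$ is twisted.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Uniformly in $\theta$, the $d-4$ simple roots remain simple and real, and two roots remain in each of the discs of small radius $\delta$ about $\pm\rho$. Also $F(\rho\pm\delta,\theta)>0$. If $F(\rho,\theta)<0$, there is a real root on each side of $\rho$. If $F(\rho,\theta)=0$, one of the two roots is $\rho$, and the other is then real. The roots near $-\rho$ are covered by the identity $F(-\sigma,\theta)=F(\sigma,\theta+\pi)$.

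(ii) The matrix $M(\xi_\theta)$ is singular and uniformly close to $M^\circ(\rho,\theta)$, which gives (T1). Its negative eigendirection and its null direction are uniformly close to those of $M^\circ(\rho,\theta)$, so that (T2) and (T3) persist.
\end{proof}

\section{Two constructions for $\mathbb{P}_2$}\label{examples}

\subsection{A common perturbation}

We treat two cases together. Case A will give many solutions and Case B a flat one. Put $a(z):=z_1/u_1$, and choose angles $\theta_1,\ldots,\theta_d$, a real-linear map $\widetilde a:\mathbb{C}^m\to\mathbb{C}$ and a function $\chi$ as follows:
\[
\begin{array}{llll}
\text{Case A:}&\theta_1,\ldots,\theta_d\text{ distinct},&\widetilde a:=a,&\chi(\theta):=1;\\[3pt]
\text{Case B:}&\theta_1=\cdots=\theta_d=0,&\widetilde a(z):=\dfrac{z_2/u_2-\bar z_1/u_1}{2\ii},&\chi(\theta):=\sin\theta.
\end{array}
\]
In both cases, $a(R_\theta u)=\ee^{\ii\theta/2}$ and $\widetilde a(R_\theta u)=\chi(\theta)\ee^{\ii\theta/2}$. Define a net $\Delta$ by
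\[
z'\Delta(\xi)z:=\re\big\{\bar\zeta\,a(z)\widetilde a(z)-\rho^{-1}\xi_0\,a(z)\overline{\widetilde a(z)}\big\}.
\]
Then
\[
z'\Delta(\rho,\theta)z=-2\im\{\ee^{-\ii\theta/2}a(z)\}\,\im\{\ee^{-\ii\theta/2}\widetilde a(z)\}
\]
is a product of two linear functions that vanish at $R_\theta u$. Hence $\Delta(\rho,\theta)R_\theta u=0$. Moreover, $(R_\theta u)'\Delta(e_0)R_\theta u=-\chi(\theta)/\rho$.

Fix a small $\varepsilon>0$ and put $M^1:=M^\circ+\varepsilon\Delta$. The matrix $M^1(\rho,\theta)$ still has one negative eigenvalue, and its null space is still spanned by $R_\theta u$. Thus
\[
\adj M^1(\rho,\theta)=-\kappa(\theta)(R_\theta u)(R_\theta u)'
\]
with $\kappa$ positive, periodic and analytic. By Jacobi's formula, and since $b\equiv0$ for $M^\circ$,
\begin{equation}\label{first}
\det M^1(\rho,\theta)=0,\qquad\partial_\sigma\det M^1(\rho,\theta)=\varepsilon\kappa(\theta)\chi(\theta)/\rho.
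\end{equation}

Next, since no $u_j$ vanishes, the functions $v'R_\theta u$, $v\in R^d$, comprise all real trigonometric sums with frequencies $\frac12,\frac32,\ldots,\frac{d-1}2$. We may therefore choose $v$ so that
\[
v'R_\theta u=\prod_{j=1}^{d-1}\sin\frac{\theta-\theta_j}2.
\]
Let $\ell(\xi):=\frac12(\rho^{-1}\xi_0-\xi_1\cos\theta_d-\xi_2\sin\theta_d)$, so that $\ell(\rho,\theta)=\sin^2\frac{\theta-\theta_d}2$. For $\varepsilon_1>0$, small in a manner depending on $\varepsilon$, define
\[
M(\xi):=M^1(\xi)+\varepsilon_1\ell(\xi)\,vv',\qquad F:=\det M.
\]
As the added term has rank at most one,
\begin{equation}\label{rankone}
F=\det M^1+\varepsilon_1\,\ell\cdot v'(\adj M^1)v .
\end{equation}
In particular, we have the exact identity
\begin{equation}\label{circle}
F(\rho,\theta)=-\varepsilon_1\kappa(\theta)\prod_{j=1}^d\sin^2\frac{\theta-\theta_j}2 .
\end{equation}
By Lemma \ref{stable}, $M$ is twisted. Its companion will be
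\begin{equation}\label{G}
G(\xi):=F(\xi)+\eta\prod_{j=1}^m\big\{\xi_0^2-(\rho^2+h_j)(\xi_1^2+\xi_2^2)\big\},
\end{equation}
for suitable $h_1,\ldots,h_m\geq0$ and a small $\eta>0$, chosen last.

\begin{remark}\label{pad}
With this choice, $H$ has order $2d$, so that $n=4m-1$. For larger $n$, take $N$ to represent $\xi_0^{\,n+1-4m}G$ instead. This changes neither the positive root $\sigma_G$ nor its multiplicity, and the arguments below are unaffected.
\end{remark}

\subsection{Many solutions}

\begin{proposition}\label{many}
In Case A, the parameters can be chosen so that $G$ is a companion of $M$ and $Z$ has exactly $4m^2$ points.
\end{proposition}

\begin{proof}
By (\ref{first}) and Lemma \ref{stable}(i), all roots of $\det M^1(\cdot,\theta)$ are simple and real. The largest is $\rho$, since the derivative there is positive. For small $\varepsilon_1$, the roots of $F(\cdot,\theta)$ are therefore simple too, and all but the largest are less than $\rho$. In particular, $b>0$ everywhere.

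Factorising $F(\rho,\theta)$ over these roots and using (\ref{circle}), we see that
\[
h(\theta):=\sigma_F(\theta)^2-\rho^2
\]
is a positive analytic multiple of $\prod_j\sin^2\frac{\theta-\theta_j}2$. It is thus nonnegative, with exactly $d$ zeros, each of order two. Consequently it takes every sufficiently small positive value exactly $2d$ times.

Let $h_1,\ldots,h_m$ consist of $\lfloor m/2\rfloor$ distinct such values, each listed twice, together with $0$ if $m$ is odd. Then
\[
G(\xi_\theta)=\eta\prod_{j=1}^m\{h(\theta)-h_j\}
\]
is nonnegative, and has exactly $dm=2m^2$ zeros whatever the parity of $m$. For small $\eta$, the roots of $G(\cdot,\theta)$ are simple, real and uniformly close to those of $F(\cdot,\theta)$. Factorising again, $G(\xi_\theta)$ is a positive multiple of $\gamma(\theta)$. So $G$ is a companion, and $\gamma$ has exactly $2m^2$ zeros, at each of which $\dot\gamma=0$.

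As $b>0$, Lemma \ref{certificate}(ii) shows that every base vector is a multiple of $(k_\theta,\pm\sqrt b\,l_\theta)$ for a zero $\theta$ of $\gamma$. Conversely, these are base vectors by (\ref{residual}). The two signs give different lines and, by Lemma \ref{certificate}(ii), so do different zeros. Proposition \ref{coordinates}(iii) completes the count.
\end{proof}

\subsection{A unique, flat solution}

Put $K:=m(2d-1)=m(4m-1)$.

\begin{proposition}\label{flat}
In Case B, with all $h_j=0$ and $\eta$ small, $G$ is a companion of $M$ and $Z$ is a single point $\widehat x$. For each $i\in\{0,1,2\}$, there are points $x\neq\widehat x$, tending to $\widehat x$, at which
\begin{equation}\label{flatpoints}
Q_j(x)=0\quad(j\neq i),\qquad Q_i(x)=O(\|x-\widehat x\|^{2K}).
\end{equation}
\end{proposition}

\begin{proof}
\emph{The companion.} Here $G(\sigma,\theta)=F(\sigma,\theta)+\eta(\sigma^2-\rho^2)^m$, which agrees with $F$ at $\sigma=\rho$. Lemma \ref{stable}(i) thus applies to both forms. For $\theta\neq0$, the value (\ref{circle}) is negative, so each form has exactly one root exceeding $\rho$, and this root is simple. Since $G(\rho,\theta)<0<G(\sigma_F(\theta),\theta)$, we have $\rho<\sigma_G(\theta)<\sigma_F(\theta)$. Hence $b$ and $\gamma$ are positive for $\theta\neq0$, and $G$ is a companion.

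\emph{Expansion at $\theta=0$.} On $\sigma=\rho$, both $\ell$ and $v'(\adj M^1)v$ are $O(\theta^2)$. By (\ref{first}) and (\ref{rankone}),
\[
\partial_\sigma F(\rho,\theta)=\varepsilon\rho^{-1}\kappa(\theta)\sin\theta+O(\theta^2).
\]
Together with (\ref{circle}), this gives
\begin{equation}\label{expansion}
F(\rho+r,\theta)=-f_0(\theta)\theta^{2d}+f_1(\theta)\theta r+f_2(r,\theta)r^2,
\end{equation}
where the $f_j$ are analytic and $f_0(0),f_1(0)>0$. At $\theta=0$, the two roots near $\rho$ both equal $\rho$, so that $b(0)=0$.

\emph{Uniqueness.} For $\theta\neq0$, the conditions of Lemma \ref{certificate}(ii) are inconsistent, since $N(\xi_\theta)$ is nonsingular and $b(\theta)>0$. For $\theta=0$, they force $y=0$. So every base vector is a multiple of $(k_0,0)$.

\emph{The size of the gap.} Substituting $r=\theta^{2d-1}Y$ in (\ref{expansion}), we obtain
\begin{align*}
\theta^{-2d}F&=-f_0+f_1Y+\theta^{2d-2}Y^2f_2,\\
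\theta^{-2d}G&=\theta^{-2d}F+\eta\,\theta^{K-2d}\,Y^m(2\rho+\theta^{2d-1}Y)^m .
\end{align*}
As $K>2d$, both expressions are analytic in $(\theta,Y)$, and both reduce to $-f_0(0)+f_1(0)Y$ at $\theta=0$. By the implicit function theorem, they have positive analytic roots $Y_F(\theta)$ and $Y_G(\theta)$ near $\theta=0$, with $Y_F-Y_G=O(\theta^{K-2d})$. For small $\theta>0$, the corresponding values of $\sigma$ exceed $\rho$, and so are $\sigma_F$ and $\sigma_G$. Thus $\gamma=\theta^{2d-1}(Y_F-Y_G)$ there. Also, (\ref{expansion}) gives $\partial_\sigma F(\sigma_F(\theta),\theta)=f_1(\theta)\theta+O(\theta^{2d-1})$. Using analyticity and Lemma \ref{jacobi}, we conclude that
\begin{equation}\label{orders}
\gamma=O(\theta^{K-1}),\qquad\dot\gamma=O(\theta^{K-2}),\qquad b\asymp\theta\qquad(\theta\downarrow0).
\end{equation}

\emph{Existence.} For small $\theta>0$, put $w_\theta:=(k_\theta,\sqrt b\,l_\theta)$, with signs chosen so that $k_\theta\to k_0$. By (\ref{residual}) and (\ref{orders}), $w_\theta'H(\xi)w_\theta=O(\theta^{K-1})$ for each $\xi$. The limit $(k_0,0)$ of $w_\theta$ is therefore a base vector, and $Z$ is a single point $\widehat x$.

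\emph{Flatness.} Write $w(x_\theta)=c_\theta w_\theta$, where the scalars $c_\theta$ have a finite nonzero limit and $x_\theta\to\widehat x$. All three $Q_j(x_\theta)$ are $O(\theta^{K-1})$. The second block of $w(x_\theta)-w(\widehat x)$ has length $|c_\theta|\sqrt b$, so that, for some $c>0$,
\begin{equation}\label{far}
\|x_\theta-\widehat x\|\geq c\,\theta^{1/2}.
\end{equation}
Fix $i$. The other two quadratics have independent gradients at $\widehat x$. By the implicit function theorem, both vanish at some point $\widetilde x_\theta=x_\theta+O(\theta^{K-1})$, which again satisfies (\ref{far}), with a smaller $c$. Write $w(\widetilde x_\theta)=c_\theta w_\theta+\delta_\theta$. Both $\delta_\theta$ and, by Lemma \ref{valley}, $H(\xi_\theta)w_\theta$ are $O(\theta^{K-1})$. Hence
\[
\alpha_i(\theta)Q_i(\widetilde x_\theta)=w(\widetilde x_\theta)'H(\xi_\theta)w(\widetilde x_\theta)=c_\theta^2\,b\gamma+O(\theta^{2K-2})=O(\theta^K).
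\]
With (\ref{far}), this gives (\ref{flatpoints}).
\end{proof}

\noindent Geometrically, one branch of $F=0$ has contact of order $2d-1$ with a circle, and (\ref{G}) raises the equation of that circle to the power $m$. The two orders multiply, whereas the orders of the two nets only add.

\subsection{The resulting problems and their solution sets}

\begin{theorem}\label{main}
Let $m\geq2$ and $n\geq4m-1$. For each of (a) and (b) below, there are quadratics $Q_1$ and $Q_2$ on $R^n$, with $Q_1$ strictly convex, such that the problem
\begin{equation}\label{ls}
\text{minimise }\|x\|^2\text{ subject to }Q_1(x)=0,\ Q_2(x)=0
\end{equation}
has minimum $1$ and:
\begin{enumerate}
\item[(a)] exactly $4m^2$ solutions;
\item[(b)] a unique solution, of growth order at least $2m(4m-1)$.
\end{enumerate}
The same holds if either or both equalities are relaxed to $Q_i(x)\leq0$. Conclusions (a) and (b) also hold for the two-trust-region problem
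\[
\text{minimise }Q_2(x)\text{ subject to }\|x\|^2\leq1,\ Q_1(x)\leq0.
\]
At every solution of each of these problems, both constraints are active, with independent gradients and positive multipliers.
\end{theorem}

\begin{proof}
Combine Propositions \ref{many} and \ref{flat} with Remark \ref{pad} and Corollary \ref{roles}, taking $Q_0=\|x\|^2-1$ or $Q_2$ as objective. The points in (\ref{flatpoints}) are feasible for every variant, and rule out (\ref{growth}) for each $p<2K$.
\end{proof}

\noindent When $n=4m-1$, the two numbers in Theorem \ref{main} are $(n+1)^2/4$ and $n(n+1)/2$. Proposition \ref{flat} also gives at once

\begin{corollary}
Let $m\geq2$ and $n\geq4m-1$. There is a system of three quadratic inequalities $Q_i\leq0$ on $R^n$, two of them strictly convex, with a unique solution $\widehat x$, for which a local error bound $\|x-\widehat x\|\leq C\{\max_iQ_i(x)\}^{\alpha}$ requires $\alpha\leq1/\{2m(4m-1)\}$. In particular, no positive exponent serves for all systems of three quadratic inequalities.
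\end{corollary}

\section{Upper bounds for $\mathbb{P}_s$}\label{upper}

We use the following result of Nie and Ranestad \cite[Proposition 2.1, Theorem 2.2 and Section 3.2]{NR}. Let $0\leq j\leq n$, and let $(f_0,\ldots,f_j)$ be a generic tuple of quadratics in $n$ variables, that is, one outside a certain proper algebraic subset of the space of coefficients. Then $f_1,\ldots,f_j$ have independent gradients on their common complex zero set, and $f_0$ has
\[
D_j:=2^j\binom nj
\]
critical points on that set.

The elementary symmetric functions of the critical values are rational functions of the coefficients. Clearing denominators gives a polynomial $\Psi_j$, in the coefficients and one further variable $V$, of degree $D_j$ in $V$, which vanishes when $V$ is a critical value of a generic tuple. We include in the meaning of `generic' that the leading coefficient in $V$ is nonzero.

\begin{theorem}\label{bounds}
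For any instance of $\mathbb{P}_s$, with $D:=\max_{0\leq j\leq s}D_j$:
\begin{enumerate}
\item[(i)] there are at most $\sum_{j=0}^s4^j\binom sj\binom nj$ isolated solutions;
\item[(ii)] each isolated solution satisfies (\ref{growth}) with $p=D+1$.
\end{enumerate}
For $s=2$, these bounds are $8n^2+1$ and $2n(n-1)+1$. No constraint qualification is assumed.
\end{theorem}

\begin{proof}
Put $f:=L-\widehat L$. Replace each equality by two inequalities, so that $X$ is defined by a list of conditions $P_i\leq0$. Let $\mathcal{B}$ be a closed ball whose interior contains all solutions. For $\nu=1,2,\ldots$, choose quadratics $f^\nu$ and $P_i^\nu$ within $1/(2\nu)$, on $\mathcal{B}$, of $f$ and $P_i-1/\nu$ respectively. Do this so that every tuple $(f^\nu,(P_i^\nu)_{i\in J})$ with $|J|\leq s$ is generic. Put
\[
X^\nu:=\{x\in\mathcal{B}:P_i^\nu(x)\leq0\text{ for all }i\}.
\]
Then $X^\nu\supseteq X\cap\mathcal{B}$, and every cluster point of a sequence $x^\nu\in X^\nu$ lies in $X$. The two quadratics arising from one equality have negative sum on $\mathcal{B}$, so are never both active there. Thus any active set $J$ has at most $s$ members, and at most $2^j\binom sj$ sets of size $j$ can occur.

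(i) Surround finitely many isolated solutions by disjoint closed balls inside $\mathcal{B}$, each containing no other solution. In each ball, the minimisers of $f^\nu$ over $X^\nu$ converge to the centre. For large $\nu$, they are interior to the ball, and so are critical points of $f^\nu$ on the zero set of their active constraints. There are at most $\sum_j2^j\binom sjD_j$ such points.

(ii) Let $\widehat x$ be an isolated solution, and let $a$ be one of the $2n$ signed coordinate vectors. Put
\[
g(x):=a'(x-\widehat x)-C_0\|x-\widehat x\|^2,
\]
with $C_0>0$ so large that $g\leq0$ at every solution. For $0\leq\tau\leq1$, let
\[
V(\tau):=\min_{x\in X}\{f(x)-\tau g(x)\}\leq0.
\]
The functions $f-\tau g$ are uniformly coercive, so $V$ is continuous, and we may take $\mathcal{B}$ to contain all their minimisers $x_\tau$ in its interior. As $\tau\downarrow0$, we have $0\leq f(x_\tau)\leq\tau g(x_\tau)\to0$, so that the $x_\tau$ cluster only at solutions. Since $V(\tau)\geq-\tau g(x_\tau)$, it follows that $V(\tau)=o(\tau)$.

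For fixed $\tau$, the minimum $V^\nu(\tau)$ of $f^\nu-\tau g$ over $X^\nu$ tends to $V(\tau)$, and is attained in the interior of $\mathcal{B}$ for large $\nu$. Substituting the tuple $(f^\nu-\tau g,(P_i^\nu)_{i\in J})$ in $\Psi_{|J|}$ gives a nonzero polynomial $\Psi_J^\nu(\tau,V)$. It has degree at most $D$ in $V$, and degree in $\tau$ bounded independently of $\nu$. Outside a countable set of $\tau$, all these tuples are generic, and then $\prod_J\Psi_J^\nu(\tau,V^\nu(\tau))=0$ for large $\nu$. Scale each $\Psi_J^\nu$ to have coefficient vector of unit length, and pass to a subsequence along which all converge. The limits $\Psi_J$ are nonzero, have degree at most $D$ in $V$ and, by continuity, satisfy
\[
\prod_J\Psi_J(\tau,V(\tau))=0\qquad(0\leq\tau\leq1).
\]

Write $\Psi_J=\sum_{k=0}^Dc_k(\tau)V^k$. As $\tau\downarrow0$, each $|c_k(\tau)|$ that is not identically zero is comparable to an integer power of $\tau$. At a nonzero root $V$, the two largest terms of this sum have comparable moduli. Hence $|V|\asymp\tau^q$, with uniform constants, for some $q$ in a fixed finite set of fractions with denominators at most $D$. Since $V(\tau)=o(\tau)$, only values $q>1$ can occur for small $\tau$, and these are at least $1+1/D$. Thus, for some $C>0$ and all small $\tau>0$,
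\[
f(x)\geq\tau g(x)-C\tau^{1+1/D}\qquad(x\in X).
\]
The constants may be taken common to all $a$. For $x\neq\widehat x$ near $\widehat x$, some $a$ gives $g(x)\geq\|x-\widehat x\|/(2\sqrt n)$. Taking $\tau=\{g(x)/(2C)\}^D$ now yields (\ref{growth}) with $p=D+1$.
\end{proof}

\begin{corollary}\label{even}
\begin{enumerate}
\item[(i)] For $\mathbb{P}_2$, the largest number of isolated solutions, and the supremum of their growth orders, are both $\Theta(n^2)$.
\item[(ii)] For even $s$ and $n\geq7s/2$, the largest number of isolated solutions of $\mathbb{P}_s$ lies between $\{2n/(3s)\}^s$ and $(14n/s)^s$.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (i) combines Theorems \ref{main} and \ref{bounds}. For (ii), put $m:=\lfloor(2n/s+1)/4\rfloor\geq2$, so that $2m\geq2n/(3s)$. Minimise $\|x\|^2$, imposing the constraints of Theorem \ref{main}(a) on each of $s/2$ disjoint groups of $4m-1$ variables. This gives $(2m)^s$ solutions. The bound in Theorem \ref{bounds}(i) is at most $5^s(\ee n/s)^s$.
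\end{proof}

\begin{remark}\label{constant}
For two equality constraints, the number of isolated solutions at which their gradients are independent is at most $3n^2/8+O(n)$. Indeed, for $n\geq3$ and a small regular value $\epsilon>0$, the set $\{Q_1=Q_2=0,\ L-\widehat L=\epsilon\}$ has a smooth compact component near each such solution. These components survive a small perturbation that makes the projective intersection nonsingular, and the upper bound of \cite{DIK} applies. Within this class, Theorem \ref{main}(a) is therefore asymptotically within a factor $3/2$ of the best possible.
\end{remark}

\section{Instability of a unique solution}\label{instability}

The instabilities illustrated in \cite[Section 9]{ACG} arise where the solution set, or the problem, changes form. A second constraint allows severe instability at a unique solution, where the solution set varies continuously with the target and the constraints meet transversally. Let $x(t)$ denote any solution for target $t$, all other data being fixed.

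\begin{theorem}\label{holder}
\begin{enumerate}
\item[(i)] If an instance of $\mathbb{P}_2$ with target $t_0$ has a unique solution $\widehat x$, then
\[
\|x(t)-\widehat x\|=O\big(\|t-t_0\|^{1/\{2n(n-1)\}}\big)\qquad(t\to t_0).
\]
\item[(ii)] Let $n\equiv3\pmod4$, $n\geq7$. For the instance (\ref{ls}) of Theorem \ref{main}(b) with $m=(n+1)/4$, there are $c>0$ and nonzero targets $t\to0$ for which every solution satisfies
\[
\|x(t)-\widehat x\|\geq c\,\|t\|^{2/(n^2+n-2)}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $L$ be the loss for target $t_0$. Comparing $x(t)$ with $\widehat x$ under target $t$ gives
\[
L(x(t))-\widehat L\leq2(t-t_0)'A(x(t)-\widehat x).
\]
By coercivity and uniqueness, $x(t)\to\widehat x$. Now apply Theorem \ref{bounds}(ii) to the left side.

(ii) Put $p:=n(n+1)/2$. By (\ref{flatpoints}), there are $C>0$ and feasible points $x$ with $0<r:=\|x-\widehat x\|\to0$ and $\|x\|^2-1\leq Cr^p$. Take $t:=Cr^{p-2}(x-\widehat x)$, of length $Cr^{p-1}$. Comparing $x(t)$ with $x$ gives
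\[
\|x(t)\|^2-1-2t'(x(t)-\widehat x)\leq Cr^p-2Cr^p.
\]
As $\|x(t)\|\geq1$, it follows that $\|x(t)-\widehat x\|\geq r/2=\frac12(\|t\|/C)^{1/(p-1)}$.
\end{proof}

\noindent For one constraint, the argument of (i), with Remark \ref{one}, gives the exponent $1/3$ in every dimension. Asymptotically, then, three correct digits of the target secure each digit of a unique solution of $\mathbb{P}_1$. For $\mathbb{P}_2$, about $n^2/2$ may be needed, and $2n(n-1)$ always suffice.

\section{Discussion}\label{discussion}

The dimension-free description of solution sets in \cite{ACG} survives any number of extra affine constraints, but not one extra ellipsoid. Once a trust region is added, a procedure that keeps every global solution as a candidate must be prepared for about $n^2/4$ isolated ones. Further, a very accurate objective value may say little about the position of the solution. This is consistent with the polynomial-time result of \cite{Bienstock}, whose tolerances concern objective value and feasibility.

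The examples are highly special, and say nothing about typical data. Nor are they given in closed numerical form, since they depend on sufficiently small parameters and on the representation supplied by Theorem \ref{hv}.

Two questions remain open.
\begin{enumerate}
\item What are the leading constants for two constraints?
\item For each fixed $s\geq3$, are the largest number of isolated solutions and the largest growth order both of order $n^s$?
\end{enumerate}

On the first, our bounds place the constant for the growth order between $1/2$ and $2$. For the number of solutions, in the class of Remark \ref{constant}, it lies between $1/4$ and $3/8$. The curves of \cite{Orevkov} are natural candidates for improving the lower bounds, if suitable twisted nets can be attached to them.

On the second, Theorem \ref{bounds} gives the upper bounds, and Corollary \ref{even} settles the number of solutions for even $s$. Independent groups of variables multiply numbers of solutions but not growth orders, so a different construction would be needed for the rest.

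\end{document}
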